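\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\depth}{\operatorname{depth}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}
\newcommand{\N}{\mathcal N}
\newcommand{\tok}[1]{\langle #1\rangle}

\title{Sharp and Robust Bounds on the\\ Propagation Depth of Local Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Berkholz proved that, for fixed $k\ge2$, the $k$-consistency test may need
$\Omega((nd)^{k-1})$ nested propagation steps to refute a binary constraint
network with $n$ variables and domain size $d$. We strengthen this theorem in
two directions.

First, we determine the leading constant. For every fixed $k\ge 2$, the
worst-case number of nested steps on binary networks is
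$(1+o(1))(nd)^{k-1}/(k-1)!$ as both $n$ and $d$ tend to infinity. This is
asymptotically the number of all assignments that could be propagated.

Second, the order of magnitude survives the use of stronger tests. For fixed
$K\ge k\ge2$, all $d\ge3$ and all large $n$ there is a binary network that is
refuted by $k$-consistency and on which even $K$-consistency needs
$\Omega((nd)^{k-1})$ nested steps. More precisely, the bound is
$(nd/(CkK))^{k-1}$ whenever $n\ge CkK$, for an absolute constant $C$. For $d=3$
one fixed template serves all $k$ and $K$.
\end{abstract}

\section{Introduction}

A binary constraint network has $n$ variables, a domain of $d$ values, and
constraints that each involve at most two variables. A standard way to recognize
that such a network has no solution is the $k$-consistency test \cite{Fre78}. It
collects partial assignments that cannot be part of a solution, beginning with
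those that violate a constraint. A \emph{propagation step} adds an assignment to
fewer than $k$ variables if, for some further variable, each of its $d$
extensions contains an assignment collected earlier. The network is
\emph{refuted} once the empty assignment has been added.

Independent steps can be carried out simultaneously, but a step has to wait for
the steps that supply its premises. The parallel time of a propagation algorithm
is therefore at least the length of the longest chain of nested steps that it
performs. The least length with which a refutation can be achieved is the
\emph{propagation depth} of the network. Berkholz \cite{Ber14} constructed, for
every $k\ge2$ and all large $n$ and $d$, binary networks of propagation depth at
least $\varepsilon_k(nd)^{k-1}$, where $\varepsilon_k>0$ depends only on $k$. This
is the right order of magnitude, since there are only about $(nd)^{k-1}/(k-1)!$
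assignments to propagate.

The theorem leaves room for two kinds of speed-up. The constant $\varepsilon_k$
is far smaller than $1/(k-1)!$, so the depth might always be a small fraction of
the number of assignments. Furthermore, the lower bound concerns only level $k$.
One could run $K$-consistency for some $K>k$ instead, which for constant $K$
still needs only polynomially many processors. Such a change can have a drastic
effect: on a chain of $n$ implications between Boolean variables, passing from
2-consistency to 3-consistency reduces the depth from linear to logarithmic.

We show that neither speed-up is available in the worst case.
Theorem~\ref{thm:sharp} provides networks whose propagation depth is a $1-o(1)$
fraction of the number of all assignments to fewer than $k$ variables, when $k$
is fixed and $n$ and $d$ both grow. On these networks a parallel propagation
algorithm needs asymptotically as many rounds as a sequential one needs steps.
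Theorem~\ref{thm:robust} provides, for constants $K\ge k$ and every $d\ge3$, other
networks that are refuted by $k$-consistency and on which $K$-consistency has
depth $\Omega((nd)^{k-1})$. It also gives a bound when $K$ grows with $n$.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. A \emph{literal} is a pair $x\mapsto a$ of a variable
and a value. We specify a binary network $\N$ by listing the \emph{allowed} values
of every variable and the pairs of literals, on distinct variables, that are
\emph{in conflict}. A partial assignment is a set of literals on distinct
variables. It is \emph{consistent} if its values are allowed and no two of its
literals are in conflict. The names of the values do not matter, so a network in
which each variable uses at most $d$ values can be regarded as a network over one
domain $D$ of size $d$.

Equivalently \cite{FV98}, $\N$ is a pair of binary structures $\mathsf A$ and
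$\mathsf B$ with $n$ and $d$ elements, which have one relation symbol for each
unary or binary relation on $D$ that occurs as a constraint. The consistent
assignments are the partial homomorphisms from $\mathsf A$ to the
\emph{template}~$\mathsf B$.

\subsection{CSP-refutations}

We use the inference system of \cite{Ber14}, which goes back to \cite{AKV04}. Its
lines are partial assignments, and the inconsistent ones are the axioms. For a
variable $x$ and subsets $\pi_a\subseteq\pi$ one may infer
\[
 \frac{\pi_a\cup\{x\mapsto a\}\quad\text{for all }a\in D}{\pi}\,.
\]
A derivation of $\emptyset$ is a \emph{CSP-refutation}. Its \emph{width} is the
largest size of a line that is not an axiom, and its \emph{depth} is the largest
number of inferences on a path from an axiom to the conclusion. The network is
\emph{refuted by $k$-consistency} if it has a refutation of width at most $k-1$.
In this case $\depth^k(\N)$ denotes the least depth of such a refutation, and for
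all $K\ge k$ we have
\begin{equation}\label{eq:upper}
 \depth^K(\N)\le\depth^k(\N)\le\sum_{i=0}^{k-1}\binom ni d^i .
\end{equation}
Indeed, the set of assignments of size less than $k$ that can be derived in width
at most $k-1$ and depth at most $t$ grows strictly with $t$ until it becomes
stationary. Let $D_k(n,d)$ be the maximum of $\depth^k(\N)$ over all binary
networks with $n$ variables and domain size $d$ that are refuted by
$k$-consistency.

\subsection{Results and Related Work}

Our first theorem says that the counting bound in \eqref{eq:upper} is
asymptotically attained.

\begin{theorem}\label{thm:sharp}
Let $k\ge2$ and $\mu:=\min\{n,d\}\ge(256k^2)^k$. Then
\[
 \Bigl(1-\frac{256k^2}{\mu^{1/k}}\Bigr)\frac{(nd)^{k-1}}{(k-1)!}
 \;\le\; D_k(n,d)\;\le\;
 \Bigl(1+\frac{2k}{nd}\Bigr)\frac{(nd)^{k-1}}{(k-1)!}\,.
\]
\end{theorem}

Hence $D_k(n,d)\sim(nd)^{k-1}/(k-1)!$ as $\mu\to\infty$, for fixed $k$ and even
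uniformly for $2\le k\le\log\mu/(3\log\log\mu)$. The second theorem uses different
networks and concerns the first inequality in \eqref{eq:upper}.

\begin{theorem}\label{thm:robust}
There is an absolute constant $C$ such that for all $K\ge k\ge2$, $d\ge3$ and
$n\ge CkK$ there is a binary network $\N$ with $n$ variables, domain size $d$ and
at most $4n$ constrained pairs of variables that is refuted by $k$-consistency
and satisfies
\[
 \depth^K(\N)\ge\Bigl(\frac{nd}{CkK}\Bigr)^{k-1}.
\]
\end{theorem}

By \eqref{eq:upper} this is optimal up to a constant factor for all fixed $k$ and
$K$. For $d=3$ all these networks are instances of a single template, namely a
three-element set with all its unary and binary relations. Restrictions on $K$
and $d$ cannot be avoided. For $K\ge n$ the depth is at most $n$, however large $d$
is. For $d=2$ a binary network is a 2-CNF formula, and binary search along an
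implication path shows that the depth is $O(\log n)$ for $K\ge3$.

The closest earlier result is the bound $D_k(n,d)\ge\varepsilon_k(nd)^{k-1}$ of
Berkholz \cite{Ber14}, valid when $n$ and $d$ are large in terms of $k$. Counting
the vertices of his gadgets gives $\varepsilon_k=k^{-(5+o(1))k}$, whereas the true
constant is $1/(k-1)!=k^{-(1+o(1))k}$. His examples are vertex-colored graphs,
while ours use several binary relations, and in Theorem~\ref{thm:sharp} the
signature is not fixed. For $k=2$, Berkholz and Verbitsky \cite{BV13} gave the
upper bound $nd+1$ and examples of depth $\Omega(nd)$. For $k=3$, Ladkin and Maddux
\cite{LM94} obtained depth $\Omega(n^2)$ with a fixed template. We know of no
earlier determination of the leading constant for any $k\ge3$. A related extremal
question is the maximum running time of hypergraph bootstrap percolation
\cite{NR23}.

Depth lower bounds that withstand additional width have been studied for
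resolution and for the Weisfeiler--Leman algorithm (WL). Building on Razborov's
hardness condensation \cite{Raz16}, Berkholz and Nordstr\"om \cite{BN23} and Grohe,
Lichter and Neuen \cite{GLN23} proved such bounds of the form $n^{\Omega(k/\log k)}$
and $n^{\Omega(k)}$, on structures whose arity grows with $k$. De~Rezende et
al.~\cite{dR24}, refining \cite{GLNS23}, found graphs that are distinguished by
$k$-WL and on which $(k+c-1)$-WL needs $\Omega(n^{k/(c+1)})$ rounds, where
$1\le c\le k-1$. They proved a similar trade-off for resolution. G\"o\"os et
al.~\cite{GMRS24} gave 3-CNF formulas that are refutable in width $O(\log n)$ and
need depth $n^{\Omega(\log n/\log w)}$ in width $w$. In these trade-offs the
exponent is not shown to match the upper bound. Theorem~\ref{thm:robust} keeps the
exact exponent $k-1$, in both $n$ and $d$, with binary constraints. For $k$-WL
without additional dimensions, the order $\Theta(n^{k-1})$ of the number of rounds
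was determined recently \cite{CLNS26,DN26}.

Several of our tools are borrowed. From \cite{Ber14} we take the plan of storing a
counter in $k-1$ pebbles, each of which carries information both in its variable
and in its value, and of giving Duplicator default answers for all unintended
moves. Cliques that tie up all pebbles appear in the switches of
\cite{KP03,Ber13,Ber14}. The closure operation in Section~\ref{sec:robust} is of a
kind commonly used with expanders in proof complexity, see \cite{AR03,Raz16}.

\subsection{The Existential Pebble Game}

The existential $k$-pebble game of Kolaitis and Vardi \cite{KV95,KV00} is played on
$\N$ by Spoiler and Duplicator. Its positions are partial assignments, and it
starts in $\emptyset$. In one round, Spoiler keeps a subset $\pi$ of the position
with $|\pi|<k$ and \emph{pebbles} a variable $x$ not assigned by $\pi$. Duplicator
answers with a value $a$, and the game moves to $\pi\cup\{x\mapsto a\}$. Spoiler
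has won as soon as the position is inconsistent. We use the following
correspondence, in which rounds are counted one pebble at a time.

\begin{lemma}[{\cite[Lemma 2]{Ber14}}]\label{lem:game}
A network has a CSP-refutation of width at most $k-1$ and depth at most $t$ exactly
if Spoiler can win the existential $k$-pebble game on it in at most $t$ rounds.
\end{lemma}

We say that Spoiler can \emph{reach} a position if he can force either that
position or a win. In both constructions we put $r:=k-1$. To obtain exactly $n$
variables we add unconstrained ones, on which Duplicator answers arbitrarily.

\section{The Construction for the Leading Constant}\label{sec:sharp}

\subsection{Overview of the Construction}

Spoiler has to be led through almost all $r$-element sets of literals, one set at
a time. We therefore cannot afford separate input, output and switch vertices, or
one fixed group of variables for each pebble. Almost every literal must be usable
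by every pebble. We call these literals tokens.

We split the variables into $m$ blocks, where $m$ is large compared with $r^2$, so
that almost every set of $r$ tokens meets $r$ different blocks. For each choice of
$r$ blocks, Spoiler runs through all such sets along a Gray code. The next move of
a Gray code depends only on a little information about each token, which we call
its type. This allows us to control the game with few additional values. Such an
\emph{idle} value names at most $r$ types and asserts that no token of another type
is pebbled. Duplicator can answer with an idle value unless Spoiler holds $r$ tokens
and asks for precisely the next one.

\subsection{The Gadgets}

Fix integers $m\ge r$, $p\ge3$ and $q\ge1$. Let $L:=pq$ and $J:=\binom mr$, and let
$C_1,\dots,C_J$ be the $r$-element subsets of $[m]$.

\paragraph{Tokens and types.}
For $c\in[m]$, \emph{block} $c$ consists of variables $x^c_0,\dots,x^c_{p-1}$. For
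$0\le u<L$, the \emph{block token} $\tok{c,u}$ is the literal
$x^c_{u\bmod p}\mapsto\lfloor u/p\rfloor$. The remaining tokens are the
\emph{markers} $e^j_i$ ($j\in[J+1]$, $i\in[r]$) and $f^j_i$ ($j\in[J]$, $i\in[r]$).
The markers $e^1_1,\dots,e^1_r$ are the \emph{start tokens}. Every other marker is a
literal $z\mapsto\star$ on a variable $z$ of its own. These variables and the block
variables are called \emph{ordinary}.

For each $i\in[r]$ there is also a \emph{group} of $r-i+2$ \emph{start variables}
with values in $[r]\cup\{\star\}$. The start token $e^1_i$ is represented by each of
the literals $s\mapsto\star$ with $s$ in group $i$. A position contains $e^1_i$ if it
contains one of these literals, and a conflict with $e^1_i$ means a conflict with all
of them.

We partition the tokens into \emph{types}. Every marker, every $\tok{c,0}$ and every
$\tok{c,L-1}$ forms a type by itself. The other tokens $\tok{c,u}$ of block $c$ form
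two types, according to the parity of $u$. For a set $S$ of tokens, $\tp(S)$ is the
set of their types.

\paragraph{The intended play.}
We recall the reflected Gray code on $\{0,\dots,L-1\}^r$, see \cite{Knu11}. In a tuple
$(u_1,\dots,u_r)$, coordinate $i$ has direction $+1$ if $u_1+\dots+u_{i-1}$ is even and
$-1$ otherwise. To obtain the next tuple, take the largest $i$ for which $u_i$ can be
moved by one in its direction without leaving the range, and move it. Starting from
$(0,\dots,0)$, this rule visits every tuple exactly once. This follows by induction on
$r$: the last coordinate runs through its whole range, then the first $r-1$ coordinates
make one step, and this step reverses the direction of the last. In the final tuple no
coordinate can move, so all its entries are $0$ or $L-1$.

We define a sequence $S_0,\dots,S_T$ of $r$-element sets of tokens, called
\emph{configurations}. It starts with $S_0=\{e^1_1,\dots,e^1_r\}$, and every step
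replaces one token by another. There are $J$ \emph{segments}. For
$C_j=\{c_1<\dots<c_r\}$, segment $j$ consists of the following steps.
\begin{enumerate}
\item \emph{Entry.} For $i=1,\dots,r$, replace $e^j_i$ by $\tok{c_i,0}$.
\item \emph{Sweep.} In $L^r-1$ steps, run through all sets
 $\{\tok{c_1,u_1},\dots,\tok{c_r,u_r}\}$ in the order of the Gray code.
\item \emph{Exit.} For $i=1,\dots,r$, replace the token of block $c_i$ by $f^j_i$.
\item \emph{Handover.} For $i=1,\dots,r$, replace $f^j_i$ by $e^{j+1}_i$.
\end{enumerate}
Thus $T=J(L^r-1+3r)\ge JL^r$. For $t<T$, step $t$ leads from $S_t$ to $S_{t+1}$. We
write $\tout_t$ for the token it removes, $\tin_t$ for the token it inserts, and $y_t$
for the variable of $\tin_t$. The variable $y_t$ is ordinary and carries no token of
$S_t$. Finally, let $U_0:=S_0$ and $U_t:=S_{t-1}\cup S_t$ for $t\in[T]$.

\begin{lemma}\label{lem:sequence}
The following hold for all $t<T$ and $s\le T$.
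\begin{enumerate}
\item[(i)] If $S$ is a set of at most $r$ tokens with $\tp(S)=\tp(S_t)$ and
 $\tout_t\in S$, then $S=S_{t'}$ for some $t'<T$ with $\tin_{t'}=\tin_t$.
\item[(ii)] If $S_t\subseteq U_s$, then $t\le s$.
\item[(iii)] If $\tout_t\in U_s$, then $U_s$ contains no token on $y_t$ other than
 $\tin_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
A configuration has at most one token in each block. In particular its $r$ tokens have
distinct types.

(i) If step $t$ is not a sweep step, then every token of $S_t$ forms a type by itself,
and $S=S_t$. Suppose that it belongs to the sweep of segment $j$. Then $S$ has exactly
one token in each block of $C_j$, so it is a configuration $S_{t'}$ of the same sweep.
The types determine the parities of all coordinates and which coordinates are $0$ or
$L-1$. Hence the Gray code moves the same coordinate in the same direction in $S_t$ and
in $S_{t'}$. In both sets the token of this coordinate is $\tout_t$, so
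$\tin_{t'}=\tin_t$.

(ii) The configurations are pairwise distinct. Those with markers have pairwise
distinct sets of markers, and those without markers are distinguished by their blocks
and their tuples. This settles the case $s=0$. For $s\ge1$, every $r$-element subset of
$U_s$ other than $S_{s-1}$ and $S_s$ contains both tokens exchanged in step $s-1$. So it
suffices to check that no configuration contains both tokens of any step. For a sweep
step they lie in the same block. A configuration that contains $e^j_i$ has block tokens
only in the first $i-1$ blocks of $C_j$, and one that contains $f^j_i$ has them only in
the last $r-i$ blocks of $C_j$. This covers entry and exit steps. Finally, $f^j_i$
disappears for good in the step in which $e^{j+1}_i$ first appears.

(iii) The claim is trivial if $\tin_t$ is a marker. If step $t$ is an entry step, then
$\tout_t=e^j_i$ and $\tin_t=\tok{c,0}$ for some $j$, $i$ and $c$. All block tokens in a
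set $U_s$ containing $e^j_i$ have the form $\tok{c',0}$, and the claim follows. In a
sweep step, $\tout_t=\tok{c,u}$ and $\tin_t=\tok{c,u+\sigma}$ with $\sigma=\pm1$. Two
tokens of one block lie in $U_s$ only if they are consecutive. So a token of $U_s$ in
block $c$ other than $\tin_t$ is $\tok{c,u}$ or $\tok{c,u-\sigma}$. Neither lies on
$y_t$, because $p\ge3$.
\qed\end{proof}

\paragraph{Idle values and constraints.}
Let
\[
 \Lambda:=\{\tp(S)\mid |S|\le r\text{ and }S\subseteq U_t\text{ for some }t\le T\}.
\]
Besides the values of its tokens, every ordinary variable has one \emph{idle value}
$\tau$ for each $\tau\in\Lambda$. All values introduced so far are allowed, with the
single exception of the last token $\tin_{T-1}=e^{J+1}_r$. The conflicts, always between
literals on distinct variables, are the following.
\begin{enumerate}
\item[(C1)] For $t<T$, the token $\tout_t$ conflicts with every token on $y_t$ other
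 than $\tin_t$.
\item[(C2)] An idle literal $y\mapsto\tau$ conflicts with every token whose type is not
 in $\tau$.
\item[(C3)] For $t<T$, the idle literal $y_t\mapsto\tp(S_t)$ conflicts with $\tout_t$.
\item[(C4)] For start variables $s,s'$ of the same group and $l\in[r]$, the literals
 $s\mapsto l$ and $s'\mapsto l$ conflict.
\item[(C5)] For a start variable $s$ of group $i$ and $1\le l<i$, the literal
 $s\mapsto l$ conflicts with $e^1_l$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{lemma}\label{lem:sharp}
Spoiler wins the existential $(r+1)$-pebble game on this network, and Duplicator can
survive $T-1$ rounds.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sharp}]
For the upper bound, \eqref{eq:upper} and $r\le nd/2$ give
\[
 D_k(n,d)\le\sum_{i=0}^r\frac{(nd)^i}{i!}
 \le\frac{(nd)^r}{r!}\sum_{j\ge0}\Bigl(\frac r{nd}\Bigr)^j
 \le\Bigl(1+\frac{2r}{nd}\Bigr)\frac{(nd)^r}{r!}.
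\]
For the lower bound let $m:=\lfloor\mu^{1/k}/128\rfloor$ and $Q:=(128m)^r$. Then
$m\ge2k^2$, $m\ge\mu^{1/k}/256$ and $Q\le\mu/(128m)$. A segment involves $3r$ markers and
$r$ blocks, hence at most $7r$ types. Therefore $|\Lambda|\le2^{7r}J\le Q$. The number of
variables outside the blocks is $2rJ+r(r+3)/2\le Q$. With
\[
 p:=\lfloor(n-Q)/m\rfloor\ge3\qquad\text{and}\qquad q:=d-Q\ge1,
\]
the network has at most $n$ variables, and each uses at most $d$ values. Moreover,
$mp\ge n-2Q\ge(1-1/m)n$ and $q\ge(1-1/m)d$. By Lemmas~\ref{lem:game} and~\ref{lem:sharp},
the network is refuted by $k$-consistency and its depth is at least
\[
 T\ge\binom mr(pq)^r
 \ge\frac{m^r}{r!}\Bigl(1-\frac{r(r-1)}{2m}\Bigr)
    \Bigl(\frac{nd}m\Bigr)^r\Bigl(1-\frac{2r}m\Bigr)
 \ge\Bigl(1-\frac{k^2}m\Bigr)\frac{(nd)^r}{r!}.
\]
Since $k^2/m\le256k^2\mu^{-1/k}$, the theorem follows.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:sharp}]
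Spoiler first collects the start tokens. Suppose that he holds $e^1_1,\dots,e^1_{i-1}$
with $i-1$ pebbles. He places the other $r-i+2$ pebbles on group $i$. By (C4) and (C5),
the answers other than $\star$ must be distinct members of $\{i,\dots,r\}$. This set has
only $r-i+1$ elements, so he obtains $e^1_i$. In this way he reaches $S_0$.

From $S_t$ he pebbles $y_t$. If Duplicator answers with an idle value $\tau$, then (C2)
requires $\tau\supseteq\tp(S_t)$. As $|\tau|\le r=|\tp(S_t)|$, the two sets are equal,
and she loses by (C3). By (C1) she also loses with every token other than $\tin_t$. So
Spoiler reaches $S_{t+1}$. For $t=T-1$ the token $\tin_t$ is not allowed, and he wins.

Duplicator maintains the following invariant for $\rho=0,\dots,T-1$: after $\rho$ rounds
the position is consistent, and the set of its tokens is contained in $U_s$ for some
$s\le\rho$. This holds for $\rho=0$. Assume it for some $\rho\le T-2$. Suppose that Spoiler
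keeps $\pi$, where $|\pi|\le r$, and pebbles $y$. Let $S\subseteq U_s$ be the set of tokens
in $\pi$.

\smallskip\noindent
\emph{Case 1: $y$ is a start variable of group $i$.}
If some number $l\in[r]$ is a consistent answer, Duplicator gives it, and the set of
tokens does not change. Otherwise each of the $r$ numbers is excluded by a literal of
$\pi$. Only (C4) and (C5) can do this, and one literal excludes at most one number. Hence
every literal of $\pi$ excludes a number. It is therefore either a number on a variable
of group $i$ or a start token $e^1_l$ with $l<i$. None of these conflicts with $e^1_i$.
Duplicator answers $\star$, and all tokens of the new position lie in $U_0$.

\smallskip\noindent
\emph{Case 2: $y$ is ordinary.}
We have $\tp(S)\in\Lambda$. If this idle value is a consistent answer, Duplicator gives
it. Otherwise the conflict comes from (C3), since (C2) does not apply. So there is a
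$t<T$ with $y=y_t$, $\tp(S)=\tp(S_t)$ and $\tout_t\in S$. By Lemma~\ref{lem:sequence}(i)
we have $S=S_{t'}$ and $y=y_{t'}$ for some $t'<T$, and by Lemma~\ref{lem:sequence}(ii) we
have $t'\le s\le\rho$. Duplicator answers with $\tin_{t'}$, which is allowed because
$t'\le T-2$. As $|S|=r$, all literals of $\pi$ are tokens, and the new position consists
of the tokens of $U_{t'+1}$. Conflicts between two tokens arise only from (C1), and
Lemma~\ref{lem:sequence}(iii) shows that there is none within $U_{t'+1}$. Since
$t'+1\le\rho+1$, the invariant is preserved.
\qed\end{proof}

\section{The Construction for Higher Levels of Consistency}\label{sec:robust}

\subsection{Overview of the Construction}

The preceding argument relies on Spoiler having no pebble to spare. With $K$ pebbles he
could keep digits of an old counter value and try to combine them with new ones, or he
could inspect a gadget before the counter arrives there. To prevent both, we use $O(K)$
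copies of the counter and let Duplicator choose the copy that receives the next value.
She always picks a copy that Spoiler has not touched recently.

If every copy could send its value to every other copy, recording this choice would cost
another factor of $K$ in each digit. We therefore place the copies on the arcs of an
expander of constant degree. Spoiler follows a single counter value along a walk in this
graph. Duplicator keeps the walks that he knows about arc-disjoint, and routes them out
of the part of the graph that he has inspected.

\subsection{The Gadgets}

Let $q:=\lfloor(d-1)/2\rfloor$, fix $p\ge2$, and put $L:=pq$ and $Z:=L^r$. The
\emph{digits} of a number $0\le t<Z$ are the $u_1,\dots,u_r\in\{0,\dots,L-1\}$ with
$t=\sum_iu_iL^{i-1}$.

\paragraph{Registers.}
A \emph{register} $R$ has variables $R_0,\dots,R_{p-1}$. Each has the $2q+1\le d$ values
in $\{\bot\}\cup(\{0,\dots,q-1\}\times\{0,1\})$. For a digit $u$ and a \emph{flag}
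$\gamma\in\{0,1\}$, let $R\tok{u,\gamma}$ be the literal
$R_{u\bmod p}\mapsto(\lfloor u/p\rfloor,\gamma)$. The register \emph{holds} $(u,\gamma)$
if this literal is true and its other variables have value $\bot$. The \emph{implication}
$R\tok{u,\gamma}\Rightarrow R'\tok{u',*}$ puts $R\tok{u,\gamma}$ in conflict with all
literals on $R'_{u'\bmod p}$ except $R'\tok{u',0}$ and $R'\tok{u',1}$.

\paragraph{Rows.}
A \emph{row} consists of registers $R^1,\dots,R^r$ and Boolean \emph{link variables}
$\ell_0,\dots,\ell_r$. The literal $R^i\tok{u,\gamma}$ conflicts with
$\ell_{i-1}\mapsto1-\gamma$ and with $\ell_i\mapsto1-\varphi(u,\gamma)$, where $\varphi$
depends on the kind of the row.
\begin{itemize}
\item In a \emph{counting row}, $\varphi(u,\gamma)=1$ if $\gamma=1$ and $u=L-1$, and
 $\varphi(u,\gamma)=0$ otherwise. Only the value $1$ is allowed for $\ell_0$, and only $0$
 for $\ell_r$. The row has one successor row, with registers $\hat R^i$, and we add all
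 implications $R^i\tok{u,\gamma}\Rightarrow\hat R^i\tok{(u+\gamma)\bmod L,*}$.
\item In a \emph{branching row}, $\varphi(u,\gamma)=\gamma$. The row has two successor
 rows, with registers $\hat R^{i,0}$ and $\hat R^{i,1}$, and we add all implications
 $R^i\tok{u,\gamma}\Rightarrow\hat R^{i,\gamma}\tok{u,*}$.
\end{itemize}
Let $u_1,\dots,u_r$ be the digits of $t$. Flags $\gamma_1,\dots,\gamma_r$ are \emph{proper}
for $t$ if every link variable of the row has an allowed value that conflicts with none of
the literals $R^i\tok{u_i,\gamma_i}$. In a branching row this means that all flags are
equal. In a counting row it means that $\gamma_1=1$, that the other flags are the carries
arising when $1$ is added to $t$, and that there is no overflow. So a counting row has
proper flags for $t$ exactly if $t\le Z-2$, and then the numbers $(u_i+\gamma_i)\bmod L$
are the digits of $t+1$.

A row \emph{holds} $t$ if each $R^i$ holds $(u_i,\gamma_i)$ for proper flags and the link
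variables have the corresponding values. It is \emph{empty} if all register variables are
$\bot$, $\ell_0=1$ and $\ell_1=\dots=\ell_r=0$. In both cases there is no conflict within
the row.

\paragraph{The graph.}
Marcus, Spielman and Srivastava \cite{MSS15} showed, by taking iterated 2-lifts of a
complete bipartite graph, that for all $\Delta\ge3$ and $j\ge0$ there is a simple
$\Delta$-regular graph on $2^{j+1}\Delta$ vertices whose second largest adjacency
eigenvalue is at most $2\sqrt{\Delta-1}$. Let $G$ be such a graph with $\Delta=80$ and $M$
vertices, where $160K\le M<320K$. Let $U$ be a set of vertices that spans $e(U)$ edges.
Splitting its indicator vector into a constant and an orthogonal part gives
$2e(U)\le80|U|^2/M+2\sqrt{79}\,|U|$. Since $2\sqrt{79}<18$, we obtain
\begin{equation}\label{eq:sparse}
 e(U)<10|U|\qquad\text{whenever }1\le|U|\le4K .
\end{equation}

\paragraph{The network.}
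The \emph{arcs} are the two orientations of every edge of $G$, together with one arc $a_0$
that has no tail and whose head is a fixed vertex $v_0$. For every arc $a$ we take a
counting row $X_a$ and $79$ branching rows. These rows and their variables \emph{belong to}
the head $v$ of $a$. The branching rows of $a$ are the inner nodes of a binary tree whose
$80$ leaves are the rows $X_b$ of the arcs $b$ leaving $v$. The successor of $X_a$ is the
root of this tree, and the successors of a branching row are its children. Finally, in each
register $R^i$ of $X_{a_0}$ the only literals allowed on $R^i_0$ are $R^i\tok{0,0}$ and
$R^i\tok{0,1}$.

\paragraph{Routings.}
Duplicator's answers will be read off from the following objects.

\begin{definition}
A \emph{routing} on $W\subseteq V(G)$ declares some of the arcs with head in $W$ to be
\emph{active}. It gives each active arc $a$ an integer \emph{time} $t(a)\ge0$ and an arc
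$\nxt(a)$ leaving the head of $a$, such that
\begin{enumerate}
\item[(R1)] $\nxt$ is injective,
\item[(R2)] if $a$ is active and the head of $\nxt(a)$ is in $W$, then $\nxt(a)$ is active
 and has time $t(a)+1$, and
\item[(R3)] if $v_0\in W$, then $a_0$ is active and has time $0$.
\end{enumerate}
Its \emph{height} is the largest time, or $0$ if no arc is active.
\end{definition}

Restricting a routing to the arcs with head in a subset of $W$ gives a routing on that
subset. A routing of height at most $Z-2$ defines an assignment to all variables that
belong to vertices of $W$. For an active arc $a$, the row $X_a$ holds $t(a)$, and the
branching rows of $a$ on the path to the leaf $X_{\nxt(a)}$ hold $t(a)+1$, with flags that
point along this path. All other rows are empty.

This assignment is consistent. The restriction on $X_{a_0}$ holds by (R3). An implication
with a true premise leads from a row on one of these paths to the next row of the path. If
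that row is a branching row, it holds the required number by definition. Otherwise it is
$X_{\nxt(a)}$, which is either unassigned or holds $t(a)+1$ by (R2). Note also that the
values of the variables belonging to $v$ depend only on the arcs with head $v$. They do not
change when the routing is extended, or restricted to a set containing $v$.

The \emph{closure} $\cl(P)$ of $P\subseteq V(G)$ is obtained by repeatedly adding a vertex
that has at least $20$ neighbors in the current set. It is the least superset of $P$ in
which every outside vertex has at most $19$ neighbors. In particular, $\cl$ is monotone.

\begin{lemma}\label{lem:extend}
Let $P\subseteq P'\subseteq V(G)$ and $|P'|\le2K$.
\begin{enumerate}
\item[(i)] $|\cl(P')|\le2|P'|$.
\item[(ii)] Every routing on $\cl(P)$ extends to a routing on $\cl(P')$ whose height is
 larger by at most $|\cl(P')\setminus\cl(P)|$.
\end{enumerate}
\end{lemma}

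\begin{proof}
(i) The empty set is its own closure. If $P'\ne\emptyset$ and $|P'|$ vertices could be
added, we would obtain a set of $2|P'|\le4K$ vertices spanning at least $20|P'|$ edges. This
contradicts \eqref{eq:sparse}.

(ii) Let $Y:=\cl(P')\setminus\cl(P)$. By (i) and \eqref{eq:sparse}, every nonempty subset of
$Y$ induces a graph with a vertex of degree at most $19$. So $Y$ can be ordered in such a way
that each vertex has at most $19$ earlier neighbors in $Y$. Each also has at most $19$
neighbors in $\cl(P)$. We add the vertices in this order. It then suffices to extend a
routing from $W$ to $W\cup\{v\}$, raising its height by at most one, when $v\notin W$ has at
most $38$ neighbors in $W$.

Activate every arc with head $v$ that equals $\nxt(a)$ for an active arc $a$, and give it
time $t(a)+1$. The arc $a$ is unique by (R1). If $v=v_0$, also activate $a_0$ with time $0$.
All newly activated arcs other than $a_0$ have their tail in $W$, so there are at most $39$
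new active arcs. At least $42$ arcs lead from $v$ to vertices outside $W\cup\{v\}$, and we
choose distinct ones among them as the new values of $\nxt$. They differ from the old
values, whose tails lie in $W$, so (R1) holds. They create no obligation under (R2), and the
obligations of the old arcs and of (R3) have been met.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{lemma}\label{lem:robust}
Spoiler wins the existential $(r+1)$-pebble game on this network. In the existential
$K$-pebble game, Duplicator can survive $\lfloor(Z-2)/4\rfloor$ rounds.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:robust}]
There are $80M+1\le80\cdot320K$ arcs. Each has $80$ rows, and a row has $rp+r+1\le3rp$
variables. So there are at most $c_0Krp$ variables, where $c_0:=3\cdot80^2\cdot320$. Let
$C:=64c_0$ and $p:=\lfloor n/(c_0Kr)\rfloor$. Since $n\ge CkK$, we have $p\ge2$ and
$p\ge n/(2c_0Kr)$. Since $d\ge3$, we have $q\ge d/4$. By Lemmas~\ref{lem:game}
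and~\ref{lem:robust}, the network is refuted by $k$-consistency and
\[
 \depth^K(\N)\ge\Bigl\lfloor\frac{Z-2}4\Bigr\rfloor+1\ge\frac Z8
 \ge\Bigl(\frac{pq}8\Bigr)^r\ge\Bigl(\frac{nd}{CkK}\Bigr)^{k-1}.
\]
Every constrained pair consists of a register variable and either one of its two link
variables or a target of its implications. A register variable has at most two such targets.
In a counting row this holds because $p$ divides $L$. Hence at most $4n$ pairs are
constrained.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:robust}]
Say that Spoiler has $t$ on a row if the position consists of literals
$R^i\tok{u_i,\gamma_i}$, $i\in[r]$, of this row, where the $u_i$ are the digits of $t$. He
reaches $0$ on $X_{a_0}$ by pebbling $R^1_0,\dots,R^r_0$. Suppose that he has $t$ on some row.
If the flags are not proper, he wins by placing his last pebble on a suitable link variable.
If they are proper, the implications of all $r$ literals lead to the same successor row. For
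$i=1,\dots,r$ he pebbles the target variable of the $i$-th implication and then gives up its
premise. He now has $t+1$ on the successor if he started on a counting row, and $t$ otherwise.
Thus from $t$ on a counting row he reaches $t+1$ on another counting row. Eventually he has
$Z-1$ on a counting row, where no flags are proper, and he wins.

Duplicator keeps a set $P\subseteq V(G)$ that contains every vertex to which a pebbled
variable belongs, and a routing on $\cl(P)$ whose assignment contains the current position.
Both are empty at the start. She divides the game into \emph{phases} of $K$ rounds. At the
beginning of a phase she shrinks $P$ to the at most $K$ vertices to which the pebbled variables
belong, and she restricts the routing to the new closure. When Spoiler pebbles a variable
belonging to $v$, she adds $v$ to $P$, extends the routing by Lemma~\ref{lem:extend}(ii), and
answers according to its assignment. The lemma applies because $|P|\le2K$ throughout the phase.
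She does not lose as long as the height is at most $Z-2$.

Consider a phase that begins with the set $P_0$. Within the phase the closure only grows. By
Lemma~\ref{lem:extend}, the first $i$ rounds of the phase therefore raise the height by at most
$2(|P_0|+i)$ in total. The set $P_0$ is empty in the first phase. In every later phase $|P_0|$
is at most $K$, the number of rounds of the preceding phase. Summing over the phases, the height
after $\rho$ rounds is at most $4\rho$. This is at most $Z-2$ for all
$\rho\le\lfloor(Z-2)/4\rfloor$.
\qed\end{proof}

\section{Conclusion}

For fixed $k$, the worst-case propagation depth of $k$-consistency on binary networks is
asymptotically $(nd)^{k-1}/(k-1)!$ when $n$ and $d$ both grow. Passing to any fixed higher level
of consistency lowers the worst case by at most a constant factor, and this already happens over
three values.

Two questions remain. The idle values of Section~\ref{sec:sharp} are negligible only when the
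domain is large, and we do not know the leading constant for a fixed $d\ge3$. We also do not know
whether the factor $K^{-(k-1)}$ in Theorem~\ref{thm:robust} can be improved when $K$ grows with
$n$. An upper bound in this range would require a general method for trading width against depth.

\begin{thebibliography}{99}

\bibitem{AR03} M. Alekhnovich, A. Razborov: Lower bounds for polynomial calculus: non-binomial
case. Proc. Steklov Inst. Math. 242 (2003)

\bibitem{AKV04} A. Atserias, P. Kolaitis, M. Vardi: Constraint propagation as a proof system.
In: CP (2004)

\bibitem{Ber13} C. Berkholz: Lower bounds for existential pebble games and $k$-consistency tests.
Log. Methods Comput. Sci. 9(4:2) (2013)

\bibitem{Ber14} C. Berkholz: The propagation depth of local consistency. In: CP (2014).
arXiv:1406.4679

\bibitem{BN23} C. Berkholz, J. Nordstr\"om: Near-optimal lower bounds on quantifier depth and
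Weisfeiler--Leman refinement steps. J. ACM 70 (2023). arXiv:1608.08704

\bibitem{BV13} C. Berkholz, O. Verbitsky: On the speed of constraint propagation and the time
complexity of arc consistency testing. In: MFCS (2013). arXiv:1303.7077

\bibitem{CLNS26} R. Curticapean, M. Liu, D. Neuen, T. Seppelt: Lower bounds for the
Weisfeiler--Leman algorithm via implicit parity systems. arXiv:2612.37711 (2026)

\bibitem{DN26} S. D\"oring, D. Neuen: The classical Weisfeiler--Leman algorithm stabilizes in
$O(n)$ rounds. arXiv:2609.17364 (2026)

\bibitem{FV98} T. Feder, M. Vardi: The computational structure of monotone monadic SNP and
constraint satisfaction: a study through Datalog and group theory. SIAM J. Comput. 28 (1998)

\bibitem{Fre78} E. Freuder: Synthesizing constraint expressions. Commun. ACM 21 (1978)

\bibitem{GMRS24} M. G\"o\"os, G. Maystre, K. Risse, D. Sokolov: Supercritical tradeoffs for
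monotone circuits. arXiv:2411.14268 (2024)

\bibitem{GLN23} M. Grohe, M. Lichter, D. Neuen: The iteration number of the Weisfeiler--Leman
algorithm. In: LICS (2023)

\bibitem{GLNS23} M. Grohe, M. Lichter, D. Neuen, P. Schweitzer: Compressing CFI graphs and lower
bounds for the Weisfeiler--Leman refinements. In: FOCS (2023)

\bibitem{Knu11} D. Knuth: The Art of Computer Programming, Vol.~4A, Section 7.2.1.1.
Addison-Wesley (2011)

\bibitem{KP03} P. Kolaitis, J. Panttaja: On the complexity of existential pebble games.
In: CSL (2003)

\bibitem{KV95} P. Kolaitis, M. Vardi: On the expressive power of Datalog: tools and a case study.
J. Comput. Syst. Sci. 51 (1995)

\bibitem{KV00} P. Kolaitis, M. Vardi: A game-theoretic approach to constraint satisfaction.
In: AAAI (2000)

\bibitem{LM94} P. Ladkin, R. Maddux: On binary constraint problems. J. ACM 41 (1994)

\bibitem{MSS15} A. Marcus, D. Spielman, N. Srivastava: Interlacing families I: bipartite
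Ramanujan graphs of all degrees. Ann. of Math. 182 (2015)

\bibitem{NR23} J. Noel, A. Ranganathan: On the running time of hypergraph bootstrap percolation.
Electron. J. Combin. 30(2) (2023)

\bibitem{Raz16} A. Razborov: A new kind of tradeoffs in propositional proof complexity.
J. ACM 63 (2016)

\bibitem{dR24} S. de Rezende, N. Fleming, D. Janett, J. Nordstr\"om, S. Pang: Truly supercritical
trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler--Leman.
arXiv:2411.14267 (2024)

\end{thebibliography}
\end{document}
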